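# The Range of Validity of the Minimax Constant in the Wicksell Problem under Squared Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**—Golubev and Enikeeva obtained the asymptotics $\sigma^2 n^{-1}\log n$ for the locally minimax integrated squared risk in the Wicksell problem. They assumed Sobolev smoothness of integer order $\beta$ and a bounded moment of order greater than $3/2$. We determine how far these assumptions can be relaxed. We allow any constraint $\int w\,dF\le B$ with nondecreasing $w\ge0$. At the center of the neighborhood, the constraint is assumed strict and the density of observations finite at zero. The constant $\sigma^2$ is then correct if and only if $\beta\ge2$ and $\kappa=\liminf_{y\to\infty}w(y)/\sqrt y$ is infinite. For all $\kappa>0$ we find the exact asymptotics. If $\kappa$ is finite, the constant is strictly larger. If $\beta=1$, a case in which the constant $\sigma^2$ was also claimed, the risk in a neighborhood of small radius $\varepsilon$ has order $\varepsilon n^{-1}(\log n)^{3/2}$. For $\kappa=0$, an estimator that ignores the data is minimax for every $n$.

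## 1. INTRODUCTION

Balls of random size are scattered in an opaque body, and we see only the circles that a plane cuts from them. The Wicksell problem [1] asks for the size distribution of the balls. Let $F$, with $F(0)=0$, be the distribution function of the squared ball radii. Denote its density by $f$, put $S=1-F$, and assume that the mean radius $m=m(F)=\int\sqrt y\,dF(y)$ is finite. The squared circle radii $X_1,\dots,X_n$ are independent copies of a random variable $X$ with density

$$g=\frac{Af}{2m},\qquad Au(x)=\int_x^\infty\frac{u(y)}{\sqrt{y-x}}\,dy.\tag{1}$$

Put $k_x(y)=(x-y)^{-1/2}\mathbf 1\{0<y<x\}$. Abel inversion gives

$$V(y):=\mathbf E\,k_X(y)=vS(y),\qquad v=\frac{\pi}{2m}.\tag{2}$$

Thus one has to estimate both the function $V$ and its boundary value $v$.

Estimation at a fixed point is well studied. Groeneboom and Jongbloed [2] found the rate $\sqrt{\log n/n}$. Golubev and Levit [3] found the exact constant for Hölder smoothness greater than $1/2$. More recently, Gili, Jongbloed, and van der Vaart [4] showed that the isotonic estimator is efficient and adapts to local smoothness.

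We consider the integrated risk $R_n(\widetilde F,F)=\mathbf E\|\widetilde F-F\|^2$, where $\|\cdot\|$ is the norm of $\mathbf L_2(0,\infty)$. Fix an integer $\beta\ge1$ and write $\|U\|_\beta=\|U\|+\|U^{(\beta)}\|$. Fix also a distribution function $F_0$ with $\|S_0\|_\beta<\infty$ and $m_0=m(F_0)<\infty$, a nondecreasing function $w:[0,\infty)\to[0,\infty)$, and a number $B>\int w\,dF_0$. These assumptions hold throughout the paper. Define

$$\mathcal B(\varepsilon)=\Big\{F:\ m(F)<\infty,\ \|F-F_0\|_\beta\le\varepsilon,\ \int w\,dF\le B\Big\},\qquad r_n(\varepsilon)=\inf_{\widetilde F}\sup_{F\in\mathcal B(\varepsilon)}R_n(\widetilde F,F).$$

The closest earlier work, and the only exact result for this risk that we know of, is that of Golubev and Enikeeva [5]. To describe their estimator, let $\mathcal K_hu$ minimize $\|s-u\|^2+h^{2\beta}\|s^{(\beta)}\|^2$ over $s$. Then $\mathcal K_h$ is an integral operator with kernel $h^{-1}K(x/h,y/h)$, and so it can be applied to $V_n=n^{-1}\sum_i k_{X_i}$. Put

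$$\widehat F=1-\Big[\frac{\widehat V}{|\widehat v|+\sqrt\pi/n}\Big]_0^1,\qquad \widehat v=\mathcal K_{h_0}V_n(0),\qquad h_0\asymp n^{-1/(2\beta-1)},\tag{3}$$

where $[\cdot]_0^1$ denotes truncation to $[0,1]$. The *spline estimator* of [5] is (3) with $\widehat V=\mathcal K_hV_n$ and $h\asymp n^{-1/(2\beta)}$. For $w(y)=y^{3/2+\varepsilon}$, it is stated in [5] that

$$\lim_{\varepsilon\to0}\lim_{n\to\infty}\frac{n\,r_n(\varepsilon)}{\log n}=\sigma^2:=\frac{4m_0^2}{\pi^2}\Big(\frac{g_0(0)\|S_0\|^2}{2\beta-1}+\frac1{2\beta}\Big).\tag{4}$$

Theorem 1 of [5] asserts the upper bound for $\beta\ge1$. Theorem 2 gives equality for $\beta\ge2$, and Remark 1 extends the equality to $\beta=1$ without proof.

We find exactly when (4) holds and what replaces it otherwise. The moment condition can be weakened by almost a full power of $y$, while the case $\beta=1$ must be removed.

## 2. MAIN RESULTS

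Put $L=\log n$ and

$$\kappa=\liminf_{y\to\infty}\frac{w(y)}{\sqrt y},\qquad \Delta=\frac{B-\int w\,dF_0}{\kappa},\qquad M=m_0+\Delta .$$

The last two quantities are defined for $\kappa>0$, with $\Delta=0$ if $\kappa=\infty$.

**Theorem 1.** *Let $\kappa>0$ and $g_0(0)<\infty$. If $\varepsilon_n\to0$ and $\log\varepsilon_n=o(\log n)$, then $r_n(\varepsilon_n)=(1+o(1))\rho_n$, where*

$$\rho_n=\frac{L}{n}\Big[\frac{M}{m_0}\sigma^2+\frac{2M\Delta}{\pi^2}+\mathbf 1\{\beta=1\}\frac{2M\|S_0\|^2}{\sqrt3\,\pi^2}\,\varepsilon_n\sqrt L\Big].\tag{5}$$

The condition $g_0(0)<\infty$ says only that $\sigma^2$ is finite. It holds automatically for $\beta\ge2$.

**Theorem 2.** *If $\kappa=0$, then $r_n(\varepsilon)=\varepsilon^2$ for all $n\ge1$ and $\varepsilon>0$. Thus the estimator $\widetilde F\equiv F_0$ is minimax.*

In the next statement, the inner limits may be read as either upper or lower limits.

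**Corollary.** *Let $g_0(0)<\infty$. Then (4) holds if and only if $\beta\ge2$ and $\kappa=\infty$. For $\kappa>0$,*

$$\lim_{\varepsilon\to0}\lim_{n\to\infty}\frac{n\,r_n(\varepsilon)}{L}=\frac M{m_0}\sigma^2+\frac{2M\Delta}{\pi^2}\quad(\beta\ge2),\qquad \lim_{\varepsilon\to0}\lim_{n\to\infty}\frac{n\,r_n(\varepsilon)}{\varepsilon L^{3/2}}=\frac{2M\|S_0\|^2}{\sqrt3\,\pi^2}\quad(\beta=1).$$

Indeed, if one of these limits failed, it would fail along pairs $(\varepsilon^{(k)},n_k)$ with $\varepsilon^{(k)}\to0$, $n_k$ increasing, and $\varepsilon^{(k)}\ge(\log n_k)^{-1/4}$. Taking $\varepsilon_n=\varepsilon^{(k)}$ for $n_k\le n<n_{k+1}$ would contradict Theorem 1. The first assertion follows from these limits and Theorem 2.

The spline estimator has a different threshold.

**Theorem 3.** *If $\liminf_{y\to\infty}w(y)/(\sqrt y\log y)>0$, then, under the conditions of Theorem 1, the maximal risk of the spline estimator on $\mathcal B(\varepsilon_n)$ is $(1+o(1))\rho_n$. If this lower limit is zero, its maximal risk on $\mathcal B(\varepsilon)$ is infinite for all $n$, all $\varepsilon>0$, and all nonrandom $h,h_0>0$.*

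**Remark 1.** Take $\beta=1$, $F_0(y)=1-e^{-y}$, $w(y)=1+y^2$, and $B=4$. For $\varepsilon\le1/2$, the class $\mathcal B(\varepsilon)$ satisfies the moment condition of [5], and $\sigma^2=1/\pi$. Nevertheless, $nr_n(\varepsilon)/\log n\to\infty$ for every $\varepsilon>0$. Hence Theorem 1 and Remark 1 of [5] fail for $\beta=1$, and changing the estimator cannot repair them. The calculation in [5, (21)] needs $g(x)$ to be close to $g(0)$ for small $x$, uniformly over the neighborhood. For $\beta=1$, these densities are not even uniformly bounded near zero. For $\beta\ge2$, our results confirm those of [5].

**Remark 2.** Informally, rare and very large balls can increase the mean radius by $\Delta$ without leaving the neighborhood. They then produce a fraction $\Delta/M$ of the circles. At their scale the Sobolev constraint has no effect, and the attainable resolution is determined by the monotonicity of $F$. This gives the second term in (5). The third term comes from very small balls spread over the scales between $1/n$ and $1$.

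The separate treatment of $V$ and $v$ is taken from [5], as are perturbations of the form $1/y$ and trigonometric perturbations. The lower bound uses the van Trees inequality [6], and the distribution of small balls is modeled on Moser's logarithmic profiles [7]. Wavelet thresholding for functions of bounded variation is due to Donoho and Johnstone [8], and wavelets were applied to the Wicksell problem in [9]. Theorem 2 is in the spirit of the impossibility result of Bahadur and Savage [10].

For the proofs, put $a=\int y^{-1/2}dF_0=2m_0g_0(0)>0$ and rewrite (5) as

$$\rho_n=\frac{2ML}{\pi^2n}\Big[\|S_0\|^2\Gamma_n+\frac{m_0}\beta+\Delta\Big],\qquad \Gamma_n=\frac a{2\beta-1}+\mathbf 1\{\beta=1\}\,\varepsilon_n\sqrt{L/3}.\tag{6}$$

The letters $C$ and $c$ denote positive constants that may change from line to line.

## 3. UPPER BOUND

In this section, the conditions of Theorem 1 hold and $F=F_n\in\mathcal B(\varepsilon_n)$ is an arbitrary sequence. Hence all bounds are uniform over the class. We use the following properties of the spline kernel [5, (15), (16)]:

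$$\int_0^\infty K(x,y)(y-x)^l\,dy=\mathbf 1\{l=0\}\quad(0\le l<\beta),\qquad |K(x,y)|\le Ce^{-c|x-y|}.\tag{7}$$

By its definition, $\mathcal K_h$ is a self-adjoint contraction of $\mathbf L_2$, and $\|\mathcal K_hu-u\|\le h^\beta\|u^{(\beta)}\|$.

**Lemma 1.** *We have $m_0-o(1)\le m\le M+o(1)$. If $T_n\to\infty$, then $m\,\mathbf P\{X>T_n\}\le\Delta+o(1)$.*

**Proof.** The Sobolev inequalities give $\|f-f_0\|\le C\varepsilon_n$ and, for $\beta\ge2$, $\sup|f-f_0|\le C\varepsilon_n$. Thus $f\to f_0$ in $\mathbf L_1$ on bounded intervals. Since both are probability densities, the same holds on $(0,\infty)$. For fixed large $T$, the integrals of $\sqrt y$ and $w$ over $[0,T]$ therefore converge, while

$$m\,\mathbf P\{X>T\}\le\int_T^\infty\sqrt y\,dF\le\sup_{y\ge T}\frac{\sqrt y}{w(y)}\Big(B-\int_0^Tw\,dF\Big).$$

Let $n\to\infty$ and then $T\to\infty$. △

In particular, $v$, $1/v$, and $\|V\|_\beta$ are bounded. Define the event $\Omega=\{|\widehat v-v|>1/L\}$.

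**Lemma 2.** *We have $\mathbf E(\widehat v-v)^2\le(1+o(1))\Gamma_nL/(2mn)$. Moreover, $\mathbf P\{\Omega\mid X_i\}\le n^{-4}$ for all $i$ and all large $n$.*

**Proof.** The remainder of the Taylor polynomial of $V$ of degree $\beta-1$ at zero is at most $Cy^{\beta-1/2}\|V^{(\beta)}\|$. By (7), the bias of $\widehat v$ is $O(h_0^{\beta-1/2})=O(n^{-1/2})$.

Next, $\widehat v=n^{-1}\sum_i\ell(X_i)$, where

$$\ell(x)=h_0^{-1/2}\ell_1(x/h_0),\qquad \ell_1(u)=\int_0^uK(0,s)(u-s)^{-1/2}ds .$$

By (7), $\ell_1$ is bounded and equals $u^{-1/2}+O(u^{-3/2})$ at infinity. Hence $\ell^2(x)\le(x+h_0)^{-1}+Ch_0(x+h_0)^{-2}$. We have

$$\int_0^z\frac{dx}{(x+h_0)\sqrt{z-x}}=\frac{2\operatorname{arsinh}\sqrt{z/h_0}}{\sqrt{z+h_0}},\qquad \int_0^z\frac{h_0\,dx}{(x+h_0)^2\sqrt{z-x}}\le\frac C{\sqrt{z+h_0}},$$

where the inequality follows by splitting the integral at $z/2$. Therefore, by (1),

$$2m\,\mathbf E\ell^2(X)\le\int_0^\infty\frac{C+\log_+(z/h_0)}{\sqrt{z+h_0}}\,f(z)\,dz .$$

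With $f_0$ in place of $f$, the right-hand side is at most $aL/(2\beta-1)+O(1)$. On $z>1$, the difference $f-f_0$ contributes $o(L)$ by convergence in $\mathbf L_1$. On $z\le1$, it contributes $O(\varepsilon_nL)$ if $\beta\ge2$. If $\beta=1$, it contributes at most

$$\varepsilon_n\Big(\int_0^1\frac{(C+\log_+(z/h_0))^2}{z+h_0}\,dz\Big)^{1/2}=(1+o(1))\,\varepsilon_n\sqrt{L^3/3}.$$

This proves the first assertion.

Finally, $|\ell|\le C\sqrt n$ and $\mathbf E\ell^2(X)\le CL^{3/2}$. One observation changes $\widehat v$ by $O(n^{-1/2})$. Bernstein's inequality for the remaining observations gives $\mathbf P\{\Omega\mid X_i\}\le2\exp(-c\sqrt n/L)$. △

We now turn to the numerator of (3). Given $\delta(x)>0$, write $k_x=k'_x+k''_x$, where $k''_x$ is the restriction of $k_x$ to $(x-\delta(x),x)$. Then

$$\|k_x'\|^2=\log_+\frac{x}{\delta(x)},\qquad \int k''_x\le2\sqrt{\delta(x)}.\tag{8}$$

**Lemma 3.** *Let $\mathcal L$ be an integral operator that is a self-adjoint contraction of $\mathbf L_2$. Suppose that $\sup_x\|\mathcal Lk''_x\|\le C$, $\|\mathcal LV-V\|\to0$, and $\Lambda:=\mathbf E\log_+(X/\delta(X))=O(L)$. Then*

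$$\mathbf E\|\mathcal Lk_X\|^2\le\Lambda+o(L),\qquad \mathbf E\langle\mathcal Lk_X,V\rangle^2=o(L).$$

**Proof.** The first bound follows from $\|\mathcal Lk_x\|\le\|k'_x\|+C$. By (2) and Markov's inequality, $V(y)\le\pi/(2\sqrt y)$, so $0\le\langle k'_x,V\rangle\le\pi^2/2$. Consequently,

$$|\langle\mathcal Lk_x,V\rangle|\le\pi^2/2+\|k'_x\|\,\|\mathcal LV-V\|+C\|V\|,$$

which gives the second bound. △

Let us construct a numerator that works for every $\kappa>0$. Choose powers of two $T\in[L,2L)$ and $N\in[T\sqrt n,2T\sqrt n)$. Divide $[0,T)$ into equal cells of length $h\in[n^{-1/(2\beta)},2n^{-1/(2\beta)}]$. For $j\ge0$, divide each octave $[2^i,2^{i+1})\subset[T,\infty)$ into $N_j=2^jN$ equal cells, and let $\mathcal D_j$ be the family of all these cells.

Let $\Pi_j$ be the orthogonal projection onto functions that are polynomials of degree less than $\beta$ on each cell of $[0,T)$ and constant on each cell of $\mathcal D_j$. Then $\Pi_{j+1}-\Pi_j$ projects onto the span of the normalized Haar functions $H_I$, $I\in\mathcal D_j$.

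Put $D_I(x)=\langle k_x,H_I\rangle$. Split the sample into two parts of size at least $n/3$, and let $Z_I$ and $Z_I'$ be the averages of $D_I(X_i)$ over these parts. With $\tau=n^{-3/4}$ and $J=\lceil\log_2n\rceil$, define

$$\widehat V=\Pi_0V_n+\sum_{0\le j<J}\ \sum_{I\in\mathcal D_j}Z_I\,\mathbf 1\{|Z'_I|>\tau\}\,H_I .\tag{9}$$

Only finitely many terms are nonzero. The following bounds need no smoothness of $F$.

**Lemma 4.** *Let $\theta_I=\langle V,H_I\rangle$ and $s_I^2=\mathbf ED_I^2(X)$. Then*

$$\sum_{I\in\mathcal D_j}|\theta_I|\le CN_j^{-1/2},\qquad\sum_{I\in\mathcal D_j}s_I^3\le CN_j^{-1/2}.$$

**Proof.** The functions $V$ and $g$ are mixtures of $V_z=\pi\mathbf 1_{(0,z)}/(2\sqrt z)$ and $g_z=k_z/(2\sqrt z)$ with respect to the probability measure $\sqrt z\,dF(z)/m$. By convexity, it suffices to consider a single $z$.

Only the cell containing $z$ can have $\theta_I\ne0$, and its length is at most $z/N_j$. This gives the first bound.

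Let $x_I$ be the left endpoint of $I$ and $u=(x-x_I)/|I|$. Then

$$D_I(x)=2\big(u_+^{1/2}-2(u-\tfrac12)_+^{1/2}+(u-1)_+^{1/2}\big),\qquad D_I^2(x)\le C(1+u)^{-3}\mathbf 1\{u>0\}.$$

Thus $\int D_I^2\le C|I|$. Also, $\sum_{I\in\mathcal D_j}D_I^2(x)\le C$. Indeed, at most two octaves satisfy $2^i<x<2^{i+2}$, and each contributes at most $C$. An octave with $2^{i+2}\le x$ contributes at most $CN_j(2^i/(N_jx))^3$.

If $s_I\ne0$, then $x_I<z$ and hence $|I|\le z/N_j$. By Hölder's inequality,

$$\sum_Is_I^3\le\sum_{I:\,x_I<z}\Big(\int D_I^2\Big)^{1/2}\int D_I^2\,g_z^{3/2}\le C\Big(\frac z{N_j}\Big)^{1/2}\int g_z^{3/2}.$$

The last integral equals $\sqrt{2/z}$. △

**Lemma 5.** *Estimator (9) satisfies*

$$\mathbf E\|\widehat V-V\|^2\le\frac Ln\Big[\frac1{2\beta}+\frac\Delta m\Big(\frac12-\frac1{2\beta}\Big)+o(1)\Big],$$

$$\mathbf E\langle\widehat V-V,V\rangle^2=o(L/n),\qquad \mathbf E\|\widehat V\|^2\mathbf 1_\Omega=O(Ln^{-4}).$$

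*The same holds for the spline numerator if $\liminf w(y)/(\sqrt y\log y)>0$.*

**Proof.** The variables $Z_I$ and $Z'_I$ are independent, with mean $\theta_I$ and variance at most $d_I^2=3s_I^2/n$. The mean square error of the corresponding coefficient in (9) is therefore at most

$$d_I^2\,\mathbf P\{|Z'_I|>\tau\}+\theta_I^2\,\mathbf P\{|Z_I'|\le\tau\}.$$

If $|\theta_I|\le\tau/2$, Markov's inequality bounds this by $2d_I^3/\tau+\tau|\theta_I|$. If $|\theta_I|>\tau/2$, it is at most $5d_I^2+2\tau|\theta_I|$, where we use Chebyshev's inequality when $|\theta_I|>2\tau$. In the second case, also $d_I^2\le\tau^2+d_I^3/\tau\le2\tau|\theta_I|+d_I^3/\tau$. Thus the error is always at most $C(\tau|\theta_I|+d_I^3/\tau)$. By Lemma 4, these errors sum to at most

$$CN^{-1/2}\big(\tau+n^{-3/2}/\tau\big)=O(1/n).$$

The omitted levels $j\ge J$ contribute $O(1/N_J)=O(1/n)$. Polynomial approximation on $[0,T)$ contributes at most $Ch^{2\beta}\|V^{(\beta)}\|^2=O(1/n)$. Hence

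$$\mathbf E\big\|\widehat V-V-\Pi_0(V_n-V)\big\|^2=O(1/n).\tag{10}$$

The same bounds give $\|\Pi_0V-V\|^2=O(1/n+1/N)$.

For $\Pi_j$, take $\delta(x)=h$ if $x\le T$ and $\delta(x)=x/(4N_j)$ otherwise. Every cell meeting $(x-\delta(x),x)$ has length at least $\delta(x)$. For cells of $\mathcal D_j$ this is immediate. A cell of $[0,T)$ can occur for $x>T$ only if $x\le2T$, and then $\delta(x)\le n^{-1/2}\le h$. By (8),

$$\|\Pi_jk''_x\|\le C\delta(x)^{-1/2}\int k''_x\le C.$$

For $j=0$ we have

$$\Lambda\le\mathbf P\{X\le T\}\log(T/h)+\mathbf P\{X>T\}\log(4N),$$

and the two logarithms equal $L/(2\beta)+o(L)$ and $L/2+o(L)$. The function $\Pi_0(V_n-V)$ is an average of $n$ independent centered terms. Thus Lemmas 1 and 3 and (10) give the first two assertions. Since $\sup_x\|\Pi_Jk_x\|^2\le CL$, we always have $\|\widehat V\|^2\le\|\Pi_0V_n\|^2+\sum Z_I^2\le CL$. Lemma 2 now gives the third assertion.

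For the spline numerator, take $\delta(x)=h$. Then $\|\mathcal K_hk''_x\|\le C$ by (7) and (8), and the squared bias is $O(1/n)$. The assumption on $w$ implies that $\Delta=0$ and

$$\mathbf E\log_+X\le m^{-1}\int\sqrt y\log_+y\,dF\le C.$$

Hence $\Lambda\le L/(2\beta)+O(1)$, and Lemma 3 applies. The last assertion follows from $\|\widehat V\|^2\le n^{-1}\sum_i\|\mathcal K_hk_{X_i}\|^2$ and the conditional bound of Lemma 2. △

**Proof of the upper bounds in Theorems 1 and 3.** Put $\widetilde v=|\widehat v|+\sqrt\pi/n$. Truncation does not increase the error, and

$$\frac{\widehat V}{\widetilde v}-S=\frac{(\widehat V-V)-(\widetilde v-v)S}{\widetilde v}.$$

On $\Omega$, the loss is at most $2n^2\|\widehat V\|^2+2\|S\|^2$, which contributes $o(1/n)$ to the risk. Outside $\Omega$, we have $\widetilde v\ge(1-o(1))v$. Expand the expected squared norm of the numerator. By Lemmas 2 and 5 and the Cauchy–Schwarz inequality, the cross term is $o(\Gamma_nL/n)$. Therefore

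$$R_n(\widehat F,F)\le(1+o(1))\frac{2mL}{\pi^2n}\Big[\|S_0\|^2\Gamma_n+\frac m\beta+\Delta\Big(1-\frac1\beta\Big)\Big].$$

Since $m\le M+o(1)$, this is at most $(1+o(1))\rho_n$ by (6). △

## 4. LOWER BOUND

We first move from $F_0$ to a less favorable point of the neighborhood. Around that point we build a parametric family and apply Lemma 7 of the Appendix.

Fix $\gamma\in(0,1/4)$ and $T_0>0$ with $S_0(T_0)>0$. Constants in this section may depend on these numbers. Let $\varphi$ be an infinitely differentiable probability density, positive on $(\gamma,1)$ and zero elsewhere, with $m_\varphi=\int\sqrt y\,\varphi\ge1-\gamma$. Put

$$\varphi_T(y)=T^{-3/2}\varphi(y/T),\qquad\Phi_T(y)=\int_y^\infty\varphi_T .$$

Changes of variable and the monotonicity of $w$ give

$$\int\varphi_T=T^{-1/2},\qquad\int\sqrt y\,\varphi_T=m_\varphi,\qquad\int w\varphi_T\le\frac{w(T)}{\sqrt T},\tag{11}$$

$$\|\Phi_T\|=\|\Phi_1\|,\qquad\|\Phi_T^{(\beta)}\|=CT^{-\beta},\qquad 0\le\langle\Phi_T,\Phi_{T'}\rangle\le\sqrt{T/T'}\quad(T\le T').\tag{12}$$

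In particular,

$$\Big\|\sum_{i=1}^\nu\Phi_{T_i}\Big\|_\beta\le C\sqrt\nu\qquad\text{if }T_1\ge1\text{ and }T_{i+1}\ge4T_i.\tag{13}$$

Thus $\nu$ separated components contribute $\nu m_\varphi$ to the mean radius but only $O(\sqrt\nu)$ to the norm.

**The center of the family.** We add three nonnegative functions to $f_0$. The first is $u_0$, equal to $\varepsilon_n^2$ times a fixed smooth nonnegative function that has bounded support and equals $1$ on $[0,T_0]$.

The second describes small balls. Choose a smooth function $0\le\zeta\le1$ with support $[t_1,t_2]\subset(0,1/(2\beta-1))$. If $\beta\ge2$, put $\lambda=0$. If $\beta=1$, choose a nonnegative $\lambda\in C_c^\infty(0,1)$ that is positive on $[t_1,t_2]$ and has $\|\lambda\|<1$. Define

$$u_1(y)=\frac{\varepsilon_n}{\sqrt{Ly}}\,\lambda\Big(\frac{\log(1/y)}L\Big),\qquad a_n(t)=a+\varepsilon_n\sqrt L\int_0^t\lambda,\qquad b=\frac{\zeta a_n}{\Gamma_n}.$$

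Then $\|u_1\|=\varepsilon_n\|\lambda\|$ and $\int u_1=O(n^{-c})$. We take $\zeta$ and $\lambda$ independent of $n$ and such that $\int b\ge1-\gamma$ for all $n$. To do so, take $\zeta$ close to $1$ in $\mathbf L_1(0,1/(2\beta-1))$ and, for $\beta=1$, take $\lambda$ close to $\sqrt3(1-t)$ in $\mathbf L_2(0,1)$. The latter function has norm one and gives $\int_0^1\int_0^t\lambda=1/\sqrt3$. The function $b$ and each of its derivatives are bounded uniformly in $n$, and $a_n\ge c\Gamma_n$ on $[t_1,\infty)$.

The third describes large balls. If $\kappa=\infty$, put $\nu=0$ and $u_2=0$. Otherwise put

$$u_2=\alpha\sum_{i=1}^\nu\varphi_{T_i},\qquad \nu=\lceil\varepsilon_n^{-4}\rceil,\qquad\alpha=\frac{(1-\gamma)\Delta}\nu,$$

where $T_1\ge n$, $T_{i+1}\ge T_i/\gamma$, and $w(T_i)\le(1+\gamma)\kappa\sqrt{T_i}$ for $i\ge1$.

Let $f=(1-p)f_0+u_0+u_1+u_2$, where $p=\int(u_0+u_1+u_2)=O(\varepsilon_n^2)$. From (11) and (13),

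$$\begin{gathered}\|F-F_0\|_\beta\le\varepsilon_n\|\lambda\|+O(\varepsilon_n^2),\qquad\limsup_n\int w\,dF<B,\\ m_0+(1-\gamma)^2\Delta-o(1)\le m\le M+o(1).\end{gathered}\tag{14}$$

**The perturbations.** At the origin we use

$$\psi_*(y)=\frac1{y\sqrt n}\,b\Big(\frac{\log(1/y)}L\Big),\qquad c_*=\int\psi_*=\frac L{\sqrt n}\int b .$$

The other perturbations are supported in the intervals $(\gamma T_i,T_i)$, $0\le i\le\nu$, which are disjoint for large $n$. Set

$$\begin{aligned}q_0(x)&=T_0\,Af_0(T_0x),&\alpha_0&=1-p,&W_0&=n^{(1-\gamma)/(2\beta)},\\ q_i(x)&=A\varphi(x),&\alpha_i&=\alpha,&W_i&=n^{(1-\gamma)/2}\qquad(i\ge1).\end{aligned}$$

Each $q_i$ is integrable and is bounded away from zero on $(0,x_0]$ for every $x_0<1$. Moreover,

$$T_i\,Af(T_ix)\ge\alpha_iq_i(x).\tag{15}$$

By approximating $q_i$ in $\mathbf L_2((\gamma,1),dx/q_i)$, choose $\chi_i\in C_c^\infty(\gamma,1)$, the same for all $i\ge1$, such that

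$$Q_i:=\frac{(\int\chi_i)^2}{\int\chi_i^2/q_i}\ge(1-\gamma)\int_\gamma^1q_i .\tag{16}$$

Consider the orthonormal system

$$e_k(y)=\sqrt{\frac2{1-\gamma}}\,\sin\frac{\pi k(y-\gamma)}{1-\gamma}\,\mathbf 1\{\gamma<y<1\}.$$

For integers $k\in[L,W_i]$, define

$$e_{ik}(y)=T_i^{-1/2}e_k(y/T_i),\qquad U_{ik}(y)=\sqrt{\frac L{nk}}\,\chi_i(y/T_i)\,e_{ik}(y),\qquad\psi_{ik}=-U_{ik}' .$$

The family is

$$f_\theta=f+\theta_*(\psi_*-c_*f)+\sum_{i,k}\theta_{ik}\psi_{ik}.$$

All $f_\theta$ integrate to one. On the parameter space, introduce the norm

$$\mathcal N(\theta)=L\sup_{f>0}\frac{|f_\theta-f|}f+\varepsilon_n^{-2}\|F_\theta-F\|_\beta .$$

**Lemma 6.** *For large $n$, the inequality $\mathcal N(\theta)\le1$ implies $F_\theta\in\mathcal B(\varepsilon_n)$. If $\xi$ is a standard Gaussian vector, then $\mathbf E\mathcal N(\xi)\to0$.*

**Proof.** If $\mathcal N(\theta)\le1$, then $0\le f_\theta\le(1+1/L)f$, and the first assertion follows from (14). For the second, note that $L$, $1/\varepsilon_n$, $\nu+2$, and $1/\alpha_i$ are all $n^{o(1)}$. By the triangle inequality, it suffices to bound by $n^{-c}$ the contribution of $\theta_*$ and that of each index $i$.

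The function $\psi_*$ is supported in $[n^{-t_2},n^{-t_1}]$. We have $c_*=O(Ln^{-1/2})$ and $\|\psi_*^{(\beta-1)}\|\le Cn^{-1/2+t_2(\beta-1/2)}$. If $\beta\ge2$, then $f\ge u_0$ gives $\psi_*/f\le n^{-1/2+t_2+o(1)}$. If $\beta=1$, then $f\ge u_1$ gives $\psi_*/f\le n^{-1/2+t_2/2+o(1)}$. All these exponents are negative because $t_2<1/(2\beta-1)$.

For fixed $i$, we have $\sum_k\xi_{ik}U_{ik}(y)=T_i^{-1/2}P(y/T_i)$, where $P=\chi_i\sum_k\xi_{ik}\sqrt{L/(nk)}\,e_k$. By independence,

$$\mathbf E\|P^{(r)}\|^2\le CL^2W_i^{2r}/n,\qquad 0\le r\le\beta.$$

We also use the Salem–Zygmund inequality [11, Ch. 6]: a trigonometric polynomial of degree $W\ge2$, with independent centered Gaussian coefficients of total variance $s^2$, has expected maximum modulus at most $Cs\sqrt{\log W}$. It gives $\mathbf E\sup|P'|\le CLW_i/\sqrt n$.

Rescaling preserves $\|P\|$, multiplies $\|P^{(\beta)}\|$ by $T_i^{-\beta}$, and multiplies $\sup|P'|$ by $T_i^{-3/2}$. On the support of $\chi_i(\cdot/T_i)$, we have $f\ge n^{-o(1)}T_i^{-3/2}$. Both $W_i$ and $(W_i/T_i)^\beta$ are $O(n^{(1-\gamma)/2})$. Hence the contribution of each $i$ is at most $n^{-\gamma/2+o(1)}$, uniformly in $i$. △

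**Proof of the lower bound in Theorem 1.** We apply Lemma 7 with $\eta=1/L$. The orthonormal system consists of the functions $e_{ik}$ and of $e_*$, the normalized projection of $S_0$ onto their orthogonal complement. Write

$$\mathcal I(\psi)=\frac1{2m}\int_{Af>0}\frac{(A\psi)^2}{Af}.$$

First consider $\theta_{ik}$. Here $\int\psi_{ik}=0$. By (15) and Lemma 8, uniformly in $i$ and $k\ge L$,

$$n\mathcal I(\psi_{ik})\le\frac{(1+o(1))\,\pi^2L}{2m\alpha_i(1-\gamma)^2}\int\frac{\chi_i^2}{q_i},\qquad \langle U_{ik},e_{ik}\rangle^2=\frac{(1+o(1))L}{nk(1-\gamma)^2}\Big(\int\chi_i\Big)^2 .$$

The first bound tends to infinity, so the constant $36$ in Lemma 7 is negligible. The term with indices $i,k$ is therefore at least $(1-o(1))2m\alpha_iQ_i/(\pi^2nk)$. The sum of these terms is at least

$$(1-o(1))\frac{2mL}{\pi^2n}\Big[\frac{(1-\gamma)Q_0}{2\beta}+\frac{(1-\gamma)^2\Delta\,Q_1}2\Big].\tag{17}$$

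Now consider $\theta_*$. For $x=n^{-t}$, uniformly in $t\ge t_1$,

$$Af(x)\ge\int_x^\infty y^{-1/2}f(y)\,dy\ge(1-o(1))\,a_n(t).$$

The substitution $y=xu$ gives

$$A\psi_*(x)=\frac{\pi\,\widetilde b(t)}{\sqrt{nx}},\qquad\widetilde b(t)=\int_1^\infty b\Big(t-\frac{\log u}L\Big)\frac{du}{\pi u\sqrt{u-1}} .$$

The measure in the last integral is a probability measure under which $\log u$ is integrable. Thus $\|\widetilde b-b\|\le C\|b'\|/L$. Also, $\widetilde b=0$ for $t<t_1$. Since $a_n\ge c\Gamma_n$ on $[t_1,\infty)$ and $b^2/a_n\le b/\Gamma_n$, we obtain

$$n\mathcal I(\psi_*)\le(1+o(1))\frac{\pi^2L}{2m}\int\frac{\widetilde b^{\,2}}{a_n}\le(1+o(1))\frac{\pi^2L}{2m\Gamma_n}\int b .$$

This bound tends to infinity, whereas $n\eta^2c_*^2=O(1)$.

The projection of $S_0$ onto the span of the $e_{ik}$ tends to zero. For $i=0$ this follows from Bessel's inequality and $k\ge L$. For $i\ge1$, the supports lie in $(\gamma n,\infty)$. Furthermore, the function $U_*(y)=\int_y^\infty\psi_*-c_*S(y)$ satisfies $\|U_*+c_*S_0\|=o(c_*)$. Hence $\langle U_*,e_*\rangle^2=(1+o(1))c_*^2\|S_0\|^2$, and the corresponding term is at least

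$$(1-o(1))\frac{2mL}{\pi^2n}\,(1-\gamma)\|S_0\|^2\Gamma_n .\tag{18}$$

Thus $r_n(\varepsilon_n)$ is at least the sum of (17) and (18). Finally,

$$\int_\gamma^1q_0=\int_{\gamma T_0}^{T_0}Af_0,\qquad\int_\gamma^1q_1=2\int\sqrt{y-\gamma}\,\varphi(y)\,dy\ge2(1-\gamma-\sqrt\gamma).$$

Let $\gamma\to0$, and then let $T_0$ increase to the right endpoint of the support of $F_0$. These integrals tend to $2m_0$ and $2$. By (6), (14), and (16), we get $\liminf r_n(\varepsilon_n)/\rho_n\ge1$. This completes the proofs of Theorem 1 and of the first part of Theorem 3. △

## 5. TWO EXAMPLES WITH LARGE BALLS

In this section, $n$, $\varepsilon$, and the density $\varphi$ of Section 4 are fixed.

**Proof of Theorem 2.** The estimator $F_0$ has risk at most $\varepsilon^2$. For the reverse inequality, fix $0<\varepsilon'<\varepsilon$ and an integer $d\ge2$, and let $\nu\to\infty$. Since $\kappa=0$, we can choose $T_1,\dots,T_{\nu+d}$ with

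$$T_1\ge\nu^2,\qquad T_{i+1}\ge\nu T_i,\qquad w(T_i)\le\sqrt{T_i}/\nu.$$

Put

$$u=\nu^{-2/3}\sum_{i=1}^\nu\varphi_{T_i},\qquad f_j=(1-p_j)f_0+u+\frac{\varepsilon'}{\|\Phi_1\|}\,\varphi_{T_{\nu+j}},\qquad1\le j\le d,$$

where $p_j$ is chosen so that $\int f_j=1$. By (11)–(13),

$$p_j\to0,\qquad\int w\,dF_j\to\int w\,dF_0,\qquad\|F_j-F_0\|_\beta\to\varepsilon',\qquad\|F_i-F_j\|^2\to2\varepsilon'^2\quad(1\le i<j\le d).$$

In particular, $F_j\in\mathcal B(\varepsilon)$ for large $\nu$.

The component $u$ contributes $m_\varphi\nu^{1/3}$ to $m(F_j)$, while the others contribute $O(1)$. Hence $g_j\ge(1-o(1))\bar g$ for the common probability density $\bar g=Au/\int Au$. Let $\overline{\mathbf E}$ denote expectation for a sample from $\bar g$. Since $n$ is fixed, every estimator satisfies

$$\max_jR_n(\widetilde F,F_j)\ge(1-o(1))\,\overline{\mathbf E}\,\frac1d\sum_{j=1}^d\|\widetilde F-F_j\|^2\ge\frac{1-o(1)}{2d^2}\sum_{i,j=1}^d\|F_i-F_j\|^2 .$$

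The right-hand side tends to $(1-1/d)\varepsilon'^2$. Let $d\to\infty$ and $\varepsilon'\to\varepsilon$. △

**Proof of the second part of Theorem 3.** Constants may now depend on $n$, $h$, and $h_0$. Let $T\to\infty$ along a sequence on which $w(T)=o(\sqrt T\log T)$. We can choose $\alpha=\alpha(T)\to0$ so that $\alpha\log T\to\infty$ and $\alpha w(T)/\sqrt T\to0$. By (11) and (12), the density

$$f=(1-\alpha T^{-1/2})f_0+\alpha\varphi_T$$

defines an element of $\mathcal B(\varepsilon)$ for large $T$. By (1), the event $\{X_1>\gamma T/2,\ X_2,\dots,X_n\le1\}$ has probability at least $c\alpha$.

By (7), we have $\mathcal K_hk_x(y)\ge\frac12(x-y)^{-1/2}$ if $x-y\ge C$, and $|\mathcal K_hk_x(y)|\le Ce^{-cy}$ if $x\le1$. The denominator in (3) is at most $C$ for every sample. Thus, on this event and for large $T$,

$$1-\widehat F(y)\ge c(X_1-y)^{-1/2},\qquad X_1/2\le y\le X_1-C .$$

It follows that $\|1-\widehat F\|^2\ge c\log T$ on the event. Since $\|S\|$ is bounded, $R_n(\widehat F,F)\ge c\alpha\log T\to\infty$. △

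## APPENDIX

The first lemma is a form of the van Trees inequality for a smoothly truncated Gaussian prior. It involves only the diagonal of the Fisher information matrix.

**Lemma 7.** *Let $f$ be a probability density with $m<\infty$, and let $\psi_1,\dots,\psi_d$ be bounded functions with bounded supports. Put*

$$c_j=\int\psi_j,\qquad f_\theta=f+\sum_j\theta_j(\psi_j-c_jf),\qquad U_j(y)=\int_y^\infty(\psi_j-c_jf).$$

*Let $\mathcal N$ be a norm on $\mathbb R^d$ with $\mathbf E\mathcal N(\xi)\le1/2$ for a standard Gaussian vector $\xi$. Suppose that $\mathcal N(\theta)\le1$ implies $F_\theta\in\mathcal B(\varepsilon)$ and $|f_\theta-f|\le\eta f$, where $\eta<1$. Then, for any orthonormal functions $e_1,\dots,e_d$,*

$$r_n(\varepsilon)\ge\sum_{j=1}^d\frac{\langle U_j,e_j\rangle^2}{n(1-\eta)^{-2}\big(\sqrt{\mathcal I(\psi_j)}+\eta|c_j|\big)^2+36}.$$

**Proof.** Let the prior density $\mu$ be the standard Gaussian density multiplied by $Z^{-1}(1-\mathcal N(\theta))_+^2$, where $Z$ is the normalizing constant. This density is Lipschitz and compactly supported. Jensen's inequality gives $Z\ge1/4$. Applied conditionally on $\xi_j$, it also shows that the $j$th coordinate vector has norm at most $\sqrt{\pi/2}\,\mathbf E\mathcal N(\xi)\le1$. Hence $|\partial_j\mathcal N|\le1$ almost everywhere, and

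$$\int\frac{(\partial_j\mu)^2}\mu\le4\,\mathbf E(|\xi_j|+2)^2\le36 .$$

Up to an additive constant, the score of one observation with respect to $\theta_j$ is

$$\frac{A\psi_j+c_jA(f_\theta-f)}{Af_\theta}.$$

We have $|A(f_\theta-f)|\le\eta Af$ and $m(F_\theta)\ge(1-\eta)m$. Therefore the standard deviation of the score is at most $(1-\eta)^{-1}(\sqrt{\mathcal I(\psi_j)}+\eta|c_j|)$.

Let $\widetilde F$ have finite maximal risk. Integration by parts in $\theta_j$ gives, under the joint law of $\theta$ and the sample,

$$\mathbf E\Big[\langle F_\theta-\widetilde F,e_j\rangle\ \partial_j\log\Big(\mu(\theta)\prod_{i=1}^ng_\theta(X_i)\Big)\Big]=\langle U_j,e_j\rangle .$$

The second moment of the logarithmic derivative is the prior information plus $n$ times the mean information of one observation. Apply the Cauchy–Schwarz inequality, sum over $j$, and use Bessel's inequality. △

**Lemma 8.** *Let $e_k$ be the sine system of Section 4 and $\chi\in C_c^\infty(\gamma,1)$. Let $q$ be bounded away from zero on $(0,x_0]$, where $x_0=\max\operatorname{supp}\chi$. Then, as $k\to\infty$,*

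$$\langle\chi e_k,e_k\rangle\to\frac1{1-\gamma}\int\chi,\qquad\frac1k\int_0^{x_0}\frac{\big(A[(\chi e_k)']\big)^2}q\to\frac{\pi^2}{(1-\gamma)^2}\int\frac{\chi^2}q .$$

*The function $A[(\chi e_k)']$ vanishes to the right of $x_0$.*

**Proof.** The first limit follows from the Riemann–Lebesgue lemma, and the last assertion follows from (1). On the whole line, the map $u\mapsto A[u']$ is the Fourier multiplier $\sqrt{\pi|\omega|}\exp(\frac{3\pi i}4\operatorname{sgn}\omega)$. Put $\omega_k=\pi k/(1-\gamma)$. The Fourier transform of $\chi$ decreases rapidly, so Plancherel's theorem and dominated convergence give

$$\frac{A[(\chi e_k)'](x)}{\sqrt{\pi\omega_k}}-\sqrt{\frac2{1-\gamma}}\,\chi(x)\sin\Big(\omega_k(x-\gamma)+\frac{3\pi}4\Big)\to0\quad\text{in }\mathbf L_2(\mathbb R).$$

Since $1/q$ is bounded on $(0,x_0]$, another application of the Riemann–Lebesgue lemma gives the second limit. △
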